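# Which projectors reduce to projectors onto symmetric cones? Two characterizations of circular cones

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A circular cone is a linear image of the second-order cone, but the linear map need not carry one projector to the other. We ask which cones have a projector that can be evaluated exactly by a bounded number of arithmetic operations, sign tests and symmetric eigenvalue computations. These operations suffice to project onto every symmetric cone. We answer the question for three classes of proper cones of dimension at least three.

An indecomposable homogeneous cone has this property if and only if it is isometric to the cone of squares of a simple Euclidean Jordan algebra with an inner product $\operatorname{tr}(x\circ y)+\delta\operatorname{tr}x\operatorname{tr}y$. In rank two these are the circular cones. The list is unchanged if arbitrary square roots are allowed. Among cones with $C^2$ boundary away from the origin, only circular cones have the property. In dimension three, it holds exactly when the boundary consists of finitely many planar and circular pieces. The last two statements fail if arbitrary square roots are allowed.

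As an application, the nearest positive semidefinite matrix in a norm with positive Hadamard weights can be computed in this way, with or without square roots, if and only if the weight matrix has rank one.

**Key words:** circular cone, homogeneous cone, metric projection, calm B-differentiability, complementarity problem

## 1. INTRODUCTION

Much of the variational analysis of second-order cone and semidefinite programs starts from explicit formulas for the projectors. For example, Ye and Zhou [2] proved that the projector onto the second-order cone is calmly B-differentiable and used this to compute normal cones to the complementarity set. Circular cones also have an explicit projector [3, 4], and Thinh [1] proved its calm B-differentiability by a direct computation. That paper stresses that the result is hard to obtain by a reduction to the second-order cone.

This suggests a question: *for which cones can the projector be reduced, in finitely many steps, to projectors onto second-order or other symmetric cones?* Circular cones do admit such a reduction (Proposition 2.2). Our purpose is to show how exceptional this is.

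Several earlier results bear on the question. Chen, Ma and Sun [5, Lemma 2.2] showed that the order of semismoothness of a projector is invariant under linear isomorphisms, so it cannot distinguish circular from elliptic cones. Higham [6] gave a formula for the semidefinite projector in the norm $\|W^{1/2}XW^{1/2}\|_F$ and remarked that none is known for Hadamard weights. The Euclidean distance degree [7] measures the algebraic complexity of a nearest point problem. Kozhasov, Muniz, Qi and Sodomaco [8] studied its dependence on the inner product, and proved that the Frobenius product minimizes it for rank-one matrices and rank-one symmetric matrices. Degree counts and proofs of unsolvability by radicals, as in [9], do not decide our question, because eigenvalues are themselves algebraic functions of arbitrarily high degree. We know of no earlier classification of the kind given here.

Section 2 defines *spectral computability*, with and without square roots, and introduces circular cones of arbitrary rank. For proper cones of dimension at least three we then prove the following.

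- An indecomposable homogeneous cone has a spectrally computable projector, with or without square roots, exactly when it is a circular cone of some rank (Theorem 3.6).
- Without square roots, a cone with $C^2$ boundary away from the origin has such a projector exactly when it is an ordinary circular cone (Theorem 4.3).
- Without square roots, a three-dimensional cone has such a projector exactly when its section by the unit sphere is bounded by finitely many circular arcs (Theorem 4.4).

Section 5 treats Hadamard weights, circular cone complementarity problems and $p$-order cones.

Two ideas in Section 4 are classical. The reality of all conjugates as an obstruction to a construction goes back to Hilbert [10, Chapter VII]. Recognizing a sphere from its distance functions goes back to Nomizu and Rodríguez [11] and belongs to the theory of taut and Dupin submanifolds; see [12, 13]. We give a direct argument, since our hypersurfaces are only $C^2$.

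## 2. PRELIMINARIES

A cone in a Euclidean space is *proper* if it is closed, convex and pointed and has nonempty interior. We write $K^*$ for its dual and $\Pi_K$ for its projector. Moreau's decomposition gives
$$\Pi_{K^*}(x)=x+\Pi_K(-x).\tag{2.1}$$
A *circular cone* is an isometric copy of
$$\mathcal K_\theta=\{(x_0,\bar x)\in\mathbb R\times\mathbb R^{n-1}\mid x_0\tan\theta\ge\|\bar x\|\},\qquad 0<\theta<\pi/2 .$$
We use standard facts on semialgebraic sets from [15], including analytic stratification and Tarski's transfer principle.

**Definition 2.1** A *spectral algorithm* is a finite computation tree that starts from the coordinates of the input and finitely many real constants. Each node does one of the following with numbers already computed:

- it performs one of the operations $+,-,\times,\div$;
- it branches on a sign;
- it finds the ordered eigenvalues of a real symmetric matrix, of any size, formed from these numbers.

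A map is *spectrally computable* if some spectral algorithm returns its value at every input. It is *spectrally computable with square roots* if this holds when square roots of nonnegative numbers are also permitted.

Such maps are semialgebraic, and neither notion depends on the choice of linear coordinates. Euclidean norms need no square root node, since $\|y\|$ is the largest eigenvalue of $\begin{pmatrix}0&y^T\\ y&0\end{pmatrix}$. The positive part $A_+$ of a symmetric matrix is obtained by interpolating $t_+=\max\{t,0\}$ at its eigenvalues. Orthonormal eigenvectors and singular value decompositions are available as well.

**Proposition 2.2** Let $\Pi=\Pi_{\mathcal K_{\pi/4}}$, $\rho=\|\bar x\|$, $\lambda_1=x_0-\rho\cot\theta$ and $\lambda_2=x_0+\rho\tan\theta$. Then $\Pi_{\mathcal K_\theta}(x)=(p_0,\bar p)$, where
$$p_0=(\lambda_1)_+\sin^2\theta+(\lambda_2)_+\cos^2\theta$$
and $\bar p$ is the vector part of $\Pi(x_0\sin2\theta-\rho\cos2\theta,\ \bar x)$. Hence $\Pi_{\mathcal K_\theta}$ is a composition of linear maps and copies of $\Pi$.

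*Proof.* Formula (2.3) of [1] gives $p_0$ and, for $\rho>0$,
$$\bar p=\tfrac12\sin2\theta\,\big((\lambda_2)_+-(\lambda_1)_+\big)\,\bar x/\rho .$$
For $s=x_0\sin2\theta-\rho\cos2\theta$ we have $s-\rho=\lambda_1\sin2\theta$ and $s+\rho=\lambda_2\sin2\theta$. So $\bar p$ is the vector part of $\Pi(s,\bar x)$; both vanish if $\rho=0$. Finally, $\rho/2$ and $t_+$ are the scalar parts of $\Pi(0,\bar x)$ and $\Pi(t,0)$. □

Calm B-differentiability, the estimate $F(x+h)-F(x)-F'(x;h)=O(\|h\|^2)$, is preserved under composition of Lipschitz maps. Thus [1, Theorem 3.2] follows from [2, Lemma 4.1].

**Jordan algebras.** We follow [16]. Let $V$ be a simple Euclidean Jordan algebra of rank $r\ge2$, with unit $e$ and trace form $(x|y)=\operatorname{tr}(x\circ y)$. Its cone of squares $\Omega$ is self-dual for this form. A *rank-one element* will mean a nonnegative multiple of a primitive idempotent. The quadratic representation $P(a)$ preserves rank-one elements, and it is an automorphism of $\Omega$ when $a$ is invertible.

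For an idempotent $f$ of rank $j$, the space $V_f=\{x\mid f\circ x=x\}$ is a simple algebra of rank $j$ with the same trace, and $\Omega\cap V_f$ is an exposed face. Any $j\le r$ rank-one elements lie in such a face. For $j=2$ the face is linearly isomorphic to a second-order cone of dimension at least three, and its relative boundary is the set of its rank-one elements.

**Definition 2.3** A *circular cone of rank $r$* is an isometric copy of $\Omega$, where $V$ carries the inner product
$$\langle x,y\rangle_\delta=(x|y)+\delta\operatorname{tr}x\operatorname{tr}y,\qquad \delta>-1/r .$$

For $r=2$ we have $\langle x,x\rangle_\delta=2(1+2\delta)x_0^2+2\|\bar x\|^2$. This gives exactly the cones $\mathcal K_\theta$, with $\cot^2\theta=1+2\delta$. The next formula is an instance of the usual reduction of spectral sets to eigenvalues; compare [14].

**Proposition 2.4** The projector onto a circular cone of any rank is spectrally computable.

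*Proof.* Let $z$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_r$, let $p$ be its projection, and put $\mu=\delta\operatorname{tr}(p-z)$. Optimality says that $p$ and $p-z+\mu e$ lie in $\Omega$ and are orthogonal for the trace form. Hence $p=(z-\mu e)_+$. If $p$ has rank $j$, taking traces gives
$$\mu=\mu_j:=-\frac{\delta}{1+j\delta}\sum_{i>j}\lambda_i .$$
So $p$ is the nearest to $z$ of the points $(z-\mu_je)_+$, $0\le j\le r$.

Let $L(x)$ be the symmetric operator of multiplication by $x$. The $\lambda_i$ are among the eigenvalues of $L(z)$, and $x_+=L(x)_+e$. A spectral algorithm can therefore list finitely many points of $\Omega$ that include $p$, and select the nearest. □

**Homogeneous cones.** A proper cone is *homogeneous* if its linear automorphisms act transitively on its interior. It is *indecomposable* if it is not linearly isomorphic to a product of two nonzero cones.

By Vinberg's theory [17], summarized in [19], a homogeneous cone can be linearly identified with $\{tt^*\}$. Here $t$ runs through the upper triangular elements with nonnegative diagonal of a T-algebra $\bigoplus_{i,j=1}^r\mathcal A_{ij}$, with $\mathcal A_{ii}=\mathbb Re_i$ and unit $e=\sum e_i$. Put $n_{ij}=\dim\mathcal A_{ij}$. For $a\in\mathcal A_{ij}$ one has $aa^*=|a|^2e_i$, where $|\cdot|$ is a Euclidean norm unrelated to the ambient one. We need five facts.

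- **(T1)** For upper triangular $u$ with positive diagonal, $tt^*\mapsto(ut)(ut)^*$ extends to a linear automorphism of the cone.
- **(T2)** For $i<k$, the elements $\xi e_i+\eta e_k+a+a^*$ with $a\in\mathcal A_{ik}$, $\xi,\eta\ge0$ and $\xi\eta\ge|a|^2$ form an exposed face $F_{ik}$.
- **(T3)** If $i<j<k$, $x\in\mathcal A_{ij}$ and $b\in\mathcal A_{jk}$, then $(xb)b^*=|b|^2x$.
- **(T4)** Reversing the order of the indices gives a T-algebra of the dual cone.
- **(T5)** If all $n_{ij}$ with $i<j$ are equal and positive, the cone is linearly isomorphic to the cone of squares of a simple Euclidean Jordan algebra. This is Vinberg's criterion [18].

## 3. PROJECTORS ONTO HOMOGENEOUS CONES

We first isolate a consequence of computability that passes to duals and to faces.

**Definition 3.1** A subfield $k$ of a real closed field $R$ is *saturated* if it contains the roots of every nonzero polynomial in $k[t]$ that splits over $R$. A closed convex semialgebraic cone $K\subset\mathbb R^n$ has *property* (S) if the following holds: for every real closed $R\supset\mathbb R$ and every saturated $k$ with $\mathbb R\subset k\subset R$, the extension of $\Pi_K$ to $R^n$ maps $k^n$ into $k^n$.

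**Lemma 3.2** If $\Pi_K$ is spectrally computable with square roots, then $K$ has (S). If $K$ has (S), then so do $K^*$ and all exposed faces of $K$.

*Proof.* By transfer, an algorithm for $\Pi_K$ remains correct over $R$. Characteristic polynomials of symmetric matrices split over $R$, as does $t^2-a$ for $a\ge0$. So on an input from $k^n$ the computation stays in $k$. The assertion on $K^*$ follows from (2.1).

Let $F=K\cap y^\perp$ with $y\in K^*$. The point $p_\varepsilon=\Pi_K(x-y/\varepsilon)$ minimizes $\frac12\|p-x\|^2+\langle y,p\rangle/\varepsilon$ over $K$. Comparison with $\Pi_F(x)$ shows that $\|p_\varepsilon-x\|\le\|\Pi_F(x)-x\|$ and $\langle y,p_\varepsilon\rangle\to0$. Hence
$$\Pi_F(x)=\lim_{\varepsilon\downarrow0}\Pi_K(x-y/\varepsilon).\tag{3.1}$$

Let $R'$ be the real closed field of Puiseux series over $R$ in a positive infinitesimal $\varepsilon$, and let $k'$ consist of the series with coefficients in $k$. We claim that $k'$ is saturated in $R'$. Suppose that $0\ne q\in k'[t]$ splits over $R'$ and has a root outside $k'$. Write this root as $\eta+a\varepsilon^\gamma+\cdots$, where $a$ is its first coefficient outside $k$ and $\eta\in k'$ is the sum of the preceding terms.

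The coefficient of the lowest power of $\varepsilon$ in $q(\eta+\varepsilon^\gamma t)$ is a nonzero polynomial in $k[t]$. Up to a constant, it is the product of the corresponding coefficients of the linear factors. It therefore splits over $R$ and has the factor $t-a$. Thus $a\in k$, a contradiction.

For $x\in k^n$, the claim gives $\Pi_K(x-y/\varepsilon)\in(k')^n$. By (3.1) and transfer, its constant term is $\Pi_F(x)$. So $\Pi_F(x)\in k^n$. □

**Lemma 3.3** Let $K$ be linearly isomorphic to a second-order cone of dimension at least three. If $K$ has (S), then $K$ is circular.

*Proof.* In suitable orthonormal coordinates,
$$K=\Big\{x\ \Big|\ x_0\ge\big(\textstyle\sum_{i\ge1}a_ix_i^2\big)^{1/2}\Big\},\qquad a_i>0 .$$
Suppose that $a_1\ne a_2$. By reflection symmetry, $\Pi_K$ preserves the $(x_0,x_1,x_2)$-space, so we may assume that the dimension is three. The dual cone has coefficients $1/a_i$. After passing to the dual and relabelling if necessary, we may assume that $a_1<1$.

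Let $R$ be the field of real Puiseux series in a positive infinitesimal $s$. Let $k$ be the union of all finite towers
$$\mathbb R(s)=k_0\subset k_1\subset\dots\subset k_l\subset R$$
in which each step is finite and normal. Any two towers are contained in a third, so $k$ is a field, and it is saturated.

Take $z=(-\sqrt{a_1+a_2s},\,1,\,\sqrt s)\in k^3$. Then $z\notin K$. Also $z\notin-K^*$, since $a_1+a_2s<1/a_1+s/a_2$. Thus $p=\Pi_K(z)$ is a nonzero boundary point, and for some $\lambda>0$,
$$z_0=(1-\lambda)p_0,\qquad z_i=(1+a_i\lambda)p_i\quad(i=1,2).$$
Property (S) gives $p_1\in k$, hence $\lambda\in k$. Substitute into $p_0^2=a_1p_1^2+a_2p_2^2$, and use $z_0^2=a_1z_1^2+a_2z_2^2$ together with
$$(1+a\lambda)^2-(1-\lambda)^2=\lambda(1+a)\big(2-(1-a)\lambda\big).$$
We find that $\lambda$ is a root of the cubic $q=A_1+sA_2$, where
$$A_i(t)=a_i(1+a_i)\big(2-(1-a_i)t\big)(1+a_{3-i}t)^2 .$$

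The roots of $A_1$ are $2/(1-a_1)$ and the double root $t_*=-1/a_2$. Since $a_1\neq a_2$, the polynomial $A_2$ does not vanish at the first, and
$$A_2(t_*)=(1+a_2)^2(1-a_1/a_2)^2>0 .$$
So $A_1$ and $A_2$ are coprime, and $q$ is irreducible over $\mathbb R(s)$ by Gauss's lemma. Near $t_*$ we have $A_1\ge0$ and $A_2>0$. For small real $s>0$, the two roots of $q$ near $t_*$ are therefore nonreal. Hence $q$ has negative discriminant and does not split over $R$.

Take a tower containing $\lambda$, and let $k_j$ be its first field containing a root of $q$. The cubic $q$ is irreducible over $k_{j-1}$. By normality it splits over $k_j\subset R$, a contradiction. □

Call an exposed face a *Lorentz face* if it is linearly isomorphic to a second-order cone of dimension at least three. On the boundary of $\mathcal K_\theta$ we have $\|x\|=x_0/\cos\theta$. The two lemmas thus give the following principle.

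> **(L)** If $K$ has (S), then on the relative boundary of each Lorentz face of $K$ the norm coincides with a linear function.

**Proposition 3.4** An indecomposable homogeneous cone of dimension at least three with (S) is linearly isomorphic to the cone of squares of a simple Euclidean Jordan algebra.

*Proof.* We claim that, for $i<j<k$,
$$n_{jk}>0\ \Longrightarrow\ n_{ik}=n_{ij}.\tag{3.2}$$
Choose $b\in\mathcal A_{jk}$ with $|b|=1$. By (T3), the map $a\mapsto ab^*$ from $\mathcal A_{ik}$ to $\mathcal A_{ij}$ is onto. If (3.2) fails, there is $a\in\mathcal A_{ik}$ with $|a|=1$ and $ab^*=0$. Put
$$\begin{aligned}w(\sigma,\tau)&=(e_k+\sigma a+\tau b)(e_k+\sigma a+\tau b)^*\\&=e_k+\sigma(a+a^*)+\tau(b+b^*)+\sigma^2e_i+\tau^2e_j .\end{aligned}$$

The curve $w(\cdot,0)$ lies in the relative boundary of the Lorentz face $F_{ik}$. The automorphism (T1) with $u=e+\tau b$ maps it to $w(\cdot,\tau)$. By (L), the ambient norm $N(\sigma,\tau)=\|w(\sigma,\tau)\|$ is a polynomial of degree at most two in $\sigma$ for each $\tau$. The same holds with the variables exchanged, by using $F_{jk}$ and $e+\sigma a$. Interpolation shows that $N$ is a polynomial in $(\sigma,\tau)$.

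The terms of highest degree in $N^2$ give
$$\|\sigma^2e_i+\tau^2e_j\|^2=(\alpha\sigma^2+\beta\sigma\tau+\gamma\tau^2)^2$$
for some real $\alpha,\beta,\gamma$. Then $\alpha^2=\|e_i\|^2$, $\gamma^2=\|e_j\|^2$, $\beta=0$ and $\langle e_i,e_j\rangle=\alpha\gamma$. This is equality in the Cauchy–Schwarz inequality for two independent vectors, which is impossible. So (3.2) holds.

The dual cone also has (S). By (T4), it follows that $n_{ij}>0$ implies $n_{ik}=n_{jk}$. Consequently, whenever two of $n_{ij},n_{ik},n_{jk}$ are positive, all three are equal. The graph whose edges are the pairs with $n_{ij}>0$ is connected, because the cone is indecomposable. Hence it is complete and all the $n_{ij}$ with $i<j$ are equal. Now apply (T5). □

It remains to determine the inner product.

**Proposition 3.5** Let $V$ be a simple Euclidean Jordan algebra of rank $r\ge2$, and let $Q$ be any inner product on $V$. If $\Omega$ has (S) in $(V,Q)$, then $Q(x,y)=\langle gx,gy\rangle_\delta$ for some linear automorphism $g$ of $\Omega$ and some $\delta>-1/r$.

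*Proof.* We first show that a single linear function agrees with $N(u)=Q(u,u)^{1/2}$ on all rank-one elements. Fix a Jordan frame $c_1,\dots,c_r$, with Peirce decomposition $V=\bigoplus\mathbb Rc_i\oplus\bigoplus_{i<j}V_{ij}$. By (L), on each $V_{c_i+c_j}$ there is a linear function equal to $N$ on rank-one elements. These functions agree at the $c_i$, so they extend to one linear function $\ell$ on $V$.

Given a rank-one element $u$, put $u(\xi)=P(\sum\xi_ic_i)u$ for $\xi\in\mathbb R^r$. These elements have rank one, and
$$u(\xi+\eta)+u(\xi-\eta)=2u(\xi)+2u(\eta).$$
A Lorentz face containing $u(\xi)$ and $u(\eta)$ therefore contains all four elements. By (L), the continuous function $\varphi(\xi)=N(u(\xi))-\ell(u(\xi))$ satisfies the parallelogram law. By the Jordan–von Neumann argument it is a quadratic form. It vanishes on each coordinate plane, since there $u(\xi)\in V_{c_i+c_j}$. Hence $\varphi=0$, and $\xi=(1,\dots,1)$ gives $N(u)=\ell(u)$.

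Write $\ell=(w|\cdot)$. Since $\ell$ is positive on primitive idempotents, $w\in\operatorname{int}\Omega$, and $\ell(x)=\operatorname{tr}(P(w^{1/2})x)$. After applying this automorphism, we may assume that
$$Q(u,u)=(\operatorname{tr}u)^2\quad\text{for every rank-one element }u.\tag{3.3}$$
We prove that (3.3) and (S) imply
$$Q(x,x)=\beta\,(x|x)+(1-\beta)(\operatorname{tr}x)^2\quad\text{for some }\beta\in\mathbb R.\tag{3.4}$$

**Case 1: $r=2$.** The form $Q(x,x)-(\operatorname{tr}x)^2$ vanishes on the boundary of a second-order cone. It is thus a multiple of $2\det x=(\operatorname{tr}x)^2-(x|x)$, which gives (3.4).

**Case 2: $r=3$.** Let $x^\#$ be the quadratic adjugate, equal to $(\det x)x^{-1}$ for invertible $x$. By [16, Theorem XI.2.4], the quadratic forms on $V$ are the sum of two irreducible modules for the connected automorphism group of $\Omega$. The forms vanishing on rank-one elements are a proper submodule. It contains the nonzero submodule $\{(b|x^\#)\mid b\in V\}$, so the two coincide. Hence
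$$Q(x,x)=(\operatorname{tr}x)^2-2(b|x^\#)$$
for some $b\in V$.

Choose a frame with $b=\sum b_kc_k$, and write $x=\sum\xi_ic_i+\sum_{i<j}x_{ij}$. For $\{i,j,k\}=\{1,2,3\}$ we have $(c_k|x^\#)=\xi_i\xi_j-\frac12(x_{ij}|x_{ij})$. Therefore
$$Q(x,x)=\xi^TG\xi+\sum_{i<j}b_k\,(x_{ij}|x_{ij}),\qquad G_{ii}=1,\quad G_{ij}=1-b_k .$$
As $G$ is positive definite, we can write $1-b_k=\cos\theta_k$ with $0<\theta_k<\pi$.

The dual of $\Omega$ in $(V,Q)$ is isometric to $\Omega$ with the inverse form
$$Q^*(x,x)=\xi^TB\xi+\sum_{i<j}b_k^{-1}(x_{ij}|x_{ij}),\qquad B=G^{-1}.$$
So (L) applies to $Q^*$ as well. Take $y\in V_{12}$ with $(y|y)=2$. The element $u=\sigma^2c_1+\tau^2c_2+\sigma\tau y$ has rank one. Hence
$$Q^*(u,u)=B_{11}\sigma^4+2(B_{12}+b_3^{-1})\sigma^2\tau^2+B_{22}\tau^4$$
is the square of a positive definite quadratic form in $(\sigma,\tau)$. This forces
$$B_{12}+b_3^{-1}=\sqrt{B_{11}B_{22}}.$$
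With $\Delta=\det G$, we have
$$\Delta B_{11}=\sin^2\theta_1,\qquad \Delta B_{22}=\sin^2\theta_2,\qquad \Delta B_{12}=\cos\theta_1\cos\theta_2-\cos\theta_3 .$$
The preceding equality becomes
$$\Delta=\big(\cos\theta_3-\cos(\theta_1+\theta_2)\big)(1-\cos\theta_3).$$
On the other hand, expanding the determinant gives
$$\Delta=\big(\cos\theta_3-\cos(\theta_1+\theta_2)\big)\big(\cos(\theta_1-\theta_2)-\cos\theta_3\big).$$
Since $\Delta>0$, we get $\theta_1=\theta_2$. By symmetry $b=\beta e$ for some $\beta$. Now (3.4) follows from $2\operatorname{tr}x^\#=(\operatorname{tr}x)^2-(x|x)$.

**Case 3: $r\ge4$.** Every face of rank three has (S) and satisfies (3.3). By Case 2, (3.4) holds on its span, with $\beta$ possibly depending on the face.

Let $c,c',c''$ be primitive idempotents with $c\circ c'=c\circ c''=0$. They lie in one face of rank three, so $Q(c,c')=Q(c,c'')$. Denote this common value by $\gamma(c)$. Then $\gamma(c)=\gamma(c')$ whenever $c\circ c'=0$. Any two primitive idempotents are orthogonal to a common third one, so $\gamma$ is a constant $1-\beta$. Since also $Q(c,c)=1$, formula (3.4) holds on the span of every Jordan frame. By the spectral theorem it holds on $V$.

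In all cases, positive definiteness gives $\beta>0$ and $\delta=(1-\beta)/\beta>-1/r$. The factor $\sqrt\beta$ is absorbed into $g$. □

**Theorem 3.6** Let $K$ be an indecomposable homogeneous cone in a Euclidean space of dimension at least three. The following are equivalent.

(a) $\Pi_K$ is spectrally computable.

(b) $\Pi_K$ is spectrally computable with square roots.

(c) $K$ is a circular cone of some rank $r\ge2$.

*Proof.* Clearly (a) implies (b). Lemma 3.2 and Propositions 3.4 and 3.5 show that (b) implies (c). Proposition 2.4 shows that (c) implies (a). □

## 4. PROJECTORS ONTO SMOOTH CONES AND THREE-DIMENSIONAL CONES

We now drop homogeneity and consider algorithms without square root nodes. Let $K\subset\mathbb R^n$ be a proper cone with $n\ge3$. Put $M=\operatorname{bd}K\cap S^{n-1}$ and $h_x=\langle x,\cdot\rangle$. Call a nonzero real polynomial $P(x,t)$ *real-rooted* if, for each $x\in\mathbb R^n$, the polynomial $P(x,\cdot)$ is zero or has only real roots.

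**Lemma 4.1** Every spectrally computable $f:\mathbb R^n\to\mathbb R$ satisfies $P(x,f(x))\equiv0$ for some real-rooted $P$.

*Proof.* Fix a path in the tree and set $1/0=0$, so that every number computed along it is a function on all of $\mathbb R^n$. We argue by induction along the path. The assertion is clear for coordinates and constants. If $P$ works for $f$ and has degree $d$ in $t$, then $t^{d+1}P(x,1/t)$ works for $1/f$.

Every other operation returns a root of $T(f_1(x),\dots,f_m(x),t)$, where the $f_i$ were computed earlier and the polynomial $T(y,t)$ is monic in $t$ with only real roots for all real $y$. Let $P_i$ work for $f_i$, and let $\ell(x)$ be the product of their leading coefficients in $t$. Form the product of $T(y,t)$ over all tuples $y$ of roots of $P_1(x,\cdot),\dots,P_m(x,\cdot)$, counted with multiplicity. Its coefficients are rational in $x$, with denominators dividing a power of $\ell$. Multiplication by a higher power of $\ell$ gives the required polynomial, which vanishes identically in $t$ where $\ell(x)=0$.

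Finally, multiply the polynomials obtained for the finitely many paths. □

Where $M$ is a $C^2$ hypersurface of the sphere, let $\nu(u)$ be the outer unit normal of $K$ at $u$, and put
$$E(u,\alpha,\beta)=\alpha u+\beta\nu(u),\qquad (\alpha,\beta)\in\mathbb R^2 .$$
The point $u$ is critical for $h_x|_M$ exactly when $x=E(u,\alpha,\beta)$ for some $\alpha,\beta$. The Hessian there is $-(\alpha I+\beta\,d\nu_u)$, and the Jacobian of $E$ is $\pm\det(\alpha I+\beta\,d\nu_u)$. Thus the critical values of $E$ are the vectors $x$ for which $h_x|_M$ has a degenerate critical point.

**Lemma 4.2** Suppose that $\Pi_K$ is spectrally computable. Let $U$ be a connected, relatively open semialgebraic subset of $M$ that is an analytic hypersurface of the sphere. Then the critical values of $E$ on $U\times\mathbb R^2$ form a set of dimension at most $n-2$.

*Proof.* Let $P_j$ be given by Lemma 4.1 for the $j$th coordinate of $\Pi_K$. Let $Z\subset\mathbb R^n$ be the proper algebraic set where some $P_j(x,\cdot)$ is zero. For $\alpha,\beta>0$ we have $\Pi_K(E(u,\alpha,\beta))=\alpha u$. By analytic continuation,
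$$P_j\big(E(u,\alpha,\beta),\alpha u_j\big)=0$$
on all of $U\times\mathbb R^2$ and at nearby points of its complexification.

Suppose that such a complex point has $\alpha\ne0$ and a real image $x\notin Z$. Then $\alpha u$ is real. Since $\alpha^2=\sum(\alpha u_j)^2$, the number $\alpha$ is real. So are $u$ and $\beta=\langle x,\nu(u)\rangle$. Hence the point itself is real.

The Jacobian of $E$ is not identically zero, so the critical set has dimension at most $n-1$. Suppose that its image has dimension $n-1$. By stratification, there is an analytic hypersurface $C$ of critical points on which $E$ is an embedding. In local analytic coordinates on source and target, $C=\{\tau=0\}$ and
$$E(y,\tau)=\big(y,\tau^m a(y,\tau)\big),\qquad m\ge2,\quad a(\cdot,0)\not\equiv0 .$$
Move to a point of $C$ where $a\ne0$ and rescale $\tau$, so that $E(y,\tau)=(y,\pm\tau^m)$.

The points $(y,e^{i\pi/m}\tau)$, with $y$ real and $\tau>0$ small, are nonreal. Their images are real and fill an open set. The holomorphic function $\alpha$ does not vanish on any open part of this family. So one of these points has $\alpha\ne0$ and image outside $Z$, a contradiction. □

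**Theorem 4.3** Let $K\subset\mathbb R^n$, $n\ge3$, be a proper cone whose boundary is $C^2$ away from the origin. Then $\Pi_K$ is spectrally computable if and only if $K$ is isometric to some $\mathcal K_\theta$.

*Proof.* "*If*": This is Proposition 2.2.

"*Only if*": The cone $K$ is the fixed point set of $\Pi_K$, so it is semialgebraic. Hence $M$ is the union of finitely many sets $U$ as in Lemma 4.2 and a set of dimension at most $n-3$. For each $u$, the critical pairs $(\alpha,\beta)$ form finitely many lines. Together with Lemma 4.2, this shows that the critical values of $E$ on all of $M\times\mathbb R^2$ have dimension at most $n-2$.

Each $h_x|_M$ has finitely many critical values. Therefore the cone
$$\mathcal D=\{(x,c)\mid x\ne0,\ h_x|_M\text{ has a degenerate critical point with value }c\}$$
has dimension at most $n-2$, and its rays form a set of dimension at most $n-3$.

Project stereographically onto $\mathbb R^{n-1}$ from a unit vector in $-\operatorname{int}K$. Every closed hemisphere containing $K\cap S^{n-1}$ omits the pole and is mapped to a ball. So the image of $K\cap S^{n-1}$ is a convex body, with a circumscribed ball touching it at each boundary point. Its boundary $M'$ is a compact $C^2$ hypersurface with positive principal curvatures.

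Put $d_z(y)=\|y-z\|^2$. Let $\Phi$ be the set of $z$ for which $d_z|_{M'}$ has a degenerate critical point $y$. This set is compact. For such $z$ and $y$, the pullback of $d_z-d_z(y)$ to the sphere is a positive smooth multiple of some $h_x-c$ with $(x,c)\in\mathcal D$. The ray of $(x,c)$ determines $z$ semialgebraically. Hence $\dim\Phi\le n-3$, and $\mathbb R^{n-1}\setminus\Phi$ is connected and dense.

The number of critical points of $d_z|_{M'}$ is locally constant off $\Phi$, and therefore constant there. For a unit vector $v$, the function $(d_{tv}-t^2)/(2t)$ converges in $C^2(M')$ to $-\langle v,\cdot\rangle$ as $t\to\infty$. The limit has exactly two critical points, both nondegenerate. So for $z\notin\Phi$ the only critical points of $d_z|_{M'}$ are its global minimizer and maximizer.

Nondegenerate critical points persist, with their index, when $z$ is perturbed. Consequently, for every $z$, a nondegenerate critical point is a global minimizer if its Hessian is positive definite, and a global maximizer otherwise.

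Fix $y\in M'$, with inner unit normal $v$ and largest principal curvature $\kappa$. For $0<t<1/\kappa$, the point $y$ is then a global minimizer of $d_{y+tv}|_{M'}$. For $t$ slightly larger than $1/\kappa$, it is a global maximizer. Letting $t\to1/\kappa$ from both sides shows that $d_{y+v/\kappa}$ is constant on $M'$. Thus $M'$ is a sphere and $K\cap S^{n-1}$ is a spherical cap. Its angular radius is less than $\pi/2$ because $K$ is proper. □

**Theorem 4.4** Let $K\subset\mathbb R^3$ be a proper cone. Then $\Pi_K$ is spectrally computable if and only if $M$ is a finite union of arcs of great or small circles.

*Proof.* "*If*": Suppose that $\Pi_K(x)$ is neither $x$ nor $0$. Then it equals $\langle x,u\rangle u$, where $u$ is the unique maximizer of $h_x$ on $M$. Either $u$ is an endpoint of an arc, or it is the maximizer of $h_x$ on the full circle carrying an arc. On a circle with unit axis $a$ and angular radius $\theta$, that maximizer is
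$$a\cos\theta+\frac{x'}{\|x'\|}\sin\theta,\qquad x'=x-\langle x,a\rangle a ,$$
where $x'\ne0$ by uniqueness. This gives finitely many computable candidates. We select the nearest one that belongs to the semialgebraic set $K$.

"*Only if*": The semialgebraic curve $M$ consists of finitely many points and open analytic arcs $U$. On $U$, write $d\nu=\kappa\,du$. The critical values of $E$ fill the lines $\mathbb R(\nu(u)-\kappa(u)u)$. By Lemma 4.2 there are only finitely many such lines, so by continuity there is just one. If $x$ spans it, every point of $U$ is critical for $h_x$. Thus $h_x$ is constant on $U$, and $U$ lies on a circle. □

**Remark 4.5** Unlike Theorem 3.6, these two theorems fail if arbitrary square roots are allowed. Let $\gamma(\tau)=\frac12(\cos2\tau,\sin2\tau,\sqrt3)$ and consider its spherical involute
$$u(\tau)=\gamma(\tau)\cos\tau-\gamma'(\tau)\sin\tau .$$
It is algebraic and has geodesic curvature $\cot\tau$. Take a short arc near $\tau=\pi/4$ whose end normals meet at an angle $\pi/m$, with $m$ a large integer. Repeated reflection in these normals produces a closed convex $C^2$ curve containing no circular arc.

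The equation $\langle x,u'(\tau)\rangle=0$ reads $\sqrt3(x_1\cos2\tau+x_2\sin2\tau)=x_3$, and it can be solved for $(\cos\tau,\sin\tau)$ by square roots. The candidate argument of Theorem 4.4 then computes the projector onto the cone over this curve.

## 5. APPLICATION

Within the model of Definition 2.1, we can now say exactly when the formula mentioned by Higham [6] exists. We write $\odot$ for the entrywise product.

**Theorem 5.1** Let $H$ be a symmetric $n\times n$ matrix with positive entries, $n\ge2$. The projector onto the positive semidefinite cone in the norm $\|H\odot X\|_F$ is spectrally computable, with or without square roots, if and only if $H$ has rank one.

*Proof.* "*If*": Write $H=hh^T$ and $D=\operatorname{diag}h$. The projection of $Z$ is $D^{-1}(DZD)_+D^{-1}$, as in [6].

"*Only if*": The automorphisms of the semidefinite cone are the congruences. By Lemma 3.2 and Proposition 3.5, the inner product is
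$$Q(X,Y)=\operatorname{tr}(WXWY)+\delta\operatorname{tr}(WX)\operatorname{tr}(WY),$$
with $W$ positive definite and $\delta>-1/n$. Let $E_{ij}$ be the matrix units. For $i\ne j$,
$$0=Q(E_{ii},E_{ij}+E_{ji})=2(1+\delta)W_{ii}W_{ij},$$
so $W$ is diagonal. Then $0=Q(E_{ii},E_{jj})=\delta W_{ii}W_{jj}$, so $\delta=0$. Hence $H_{ij}=\sqrt{W_{ii}W_{jj}}$. □

We return to the complementarity constraints of [1]. Put $J_\theta=\operatorname{diag}(\tan^2\theta,-1,\dots,-1)$.

**Theorem 5.2** Let $n\ge3$, and let $A$ be a symmetric positive definite $n\times n$ matrix. The solution map $q\mapsto x$ of
$$\mathcal K_\theta\ni x\ \perp\ Ax+q\in\mathcal K_\theta^*$$
is spectrally computable, with or without square roots, if and only if $A=vv^T-\beta J_\theta$ for some $v\in\mathbb R^n$ and $\beta\in\mathbb R$.

*Proof.* The solution is the projection of $-A^{-1}q$ onto $\mathcal K_\theta$ for the inner product $x^TAy$.

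"*If*": Positive definiteness gives $\beta\ne0$. So $x^TJ_\theta x$ is a nonzero multiple of $(v^Tx)^2-x^TAx$, and the cone is circular for this inner product. Proposition 2.2 applies.

"*Only if*": By (L), there is $v$ with $x^TAx=(v^Tx)^2$ on $\operatorname{bd}\mathcal K_\theta$. A quadratic form vanishing on this boundary is a multiple of $x^TJ_\theta x$. □

**Example 5.3** Let $n\ge3$ and $1<p<\infty$. The projector onto the $p$-order cone $\{x_0\ge\|\bar x\|_p\}$ is spectrally computable only for $p=2$. For $p>2$ the cone is $C^2$ away from the origin and is not circular, so Theorem 4.3 applies. The case $p<2$ follows from (2.1).

## 6. CONCLUSION

The projector onto a circular cone is a composition of linear maps and second-order cone projectors. No other proper $C^2$ cone of dimension at least three has a spectrally computable projector. Among indecomposable homogeneous cones of dimension at least three, the only further examples are the circular cones of higher rank, even when square roots are allowed. These results concern exact evaluation in a bounded number of steps. They do not restrict iterative methods or methods based on nonsymmetric eigenvalue problems.

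We leave two questions open. Is every spectrally computable projector calmly B-differentiable? Does Theorem 4.3 hold with square roots when the boundary is $C^\infty$?
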